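# Recovering K Unweighted Graphs From Unlabelled Zero-Mean Smooth Signals: The Degree Exponent Is exp(Θ(√log K))

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for joint signal clustering and graph learning, such as those of GRACGE, require well-separated clusters. We study the cost of removing this requirement. The signals come from a uniform mixture of $K$ zero-mean Gaussians whose precision matrices are the Laplacians of distinct, connected, unweighted graphs with $p$ nodes and maximum degree at most $d$. For every large fixed $K$, all sufficiently large $d$, and $d\le p\le 2^d$, we prove that the sample complexity of recovering the graphs is $d^{\exp(\Theta(\sqrt{\log K}))}$. This exponent lies strictly between the logarithmic one known for mixtures of permutations and the linear one known for Gaussian location mixtures. The lower bound is non-asymptotic and holds for graphs that agree on all but $O(\log K)$ node pairs. It excludes every sample bound that is polynomial, or even quasi-polynomial, in $K$ and $p$. The upper bound needs no separation, initialization or spectral gap, but its estimator is not computationally efficient.**

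***Index Terms*—Multiple graph learning, graph Laplacian mixture model, minimax lower bound, powers of quadratic forms.**

## I. Introduction

Signals recorded on one set of nodes often come from several networks, with no record of which network produced which signal. The graph Laplacian mixture model [2] describes such data. Yuan, Soh, Yang, Guo and Quek [1] fit this model with a regularized EM algorithm, GRACGE, and prove an error bound whose explicit dependence on the number of graphs $K$ is polynomial. Their method exploits similarity among the graphs, and their synthetic examples are unweighted graphs with a common part and some private edges.

Their analysis also needs a separable condition [1, Assumption 1], under which the label of each signal is almost certain. Similarity works against this condition, since similar graphs produce similar signals. One may still hope to drop the condition for unweighted graphs, because two such graphs differ by at least a whole edge. For other discrete mixtures this hope is justified: $O(\log K)$ moments identify the components [8], [9].

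We make two contributions.

First, we construct two uniform mixtures of $K$ connected unweighted graphs, of maximum degree at most $d$, that cannot be distinguished with fewer than $c_Kd^{2D}$ signals. Here $K$ is large, $d$ is at least a constant times $\sqrt{\log K}$, and $D\ge 2^{\sqrt{(\log_2K)/2}-4}$. Even on $O(\sqrt{\log K})$ nodes, recovery needs $\exp(\exp(\Omega(\sqrt{\log K})))$ signals.

Second, we show that this is the true growth of the exponent, up to the constant multiplying $\sqrt{\log K}$. Every uniform zero-mean mixture of $K$ such graphs on $p$ nodes can be recovered from $C_Kd^{\exp(O(\sqrt{\log K}))}\log p$ signals. The main tool is an independence theorem for powers of integer quadratic forms, valid in any number of variables.

Section II reviews earlier work, and Section III sets up the problem. Section IV describes the hard mixtures and the estimator. Section V states the results, Section VI gives examples, and Section VII concludes. The appendices contain all proofs.

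## II. Related Work

Maretic and Frossard [2] introduced the Laplacian mixture model. Local guarantees for penalized EM under separation appear in [3] for Gaussian graphical models and in [1] for Laplacians. Anandkumar *et al.* [4] treat discrete graphical mixtures under rank conditions.

Without separation, Gaussian mixtures are learnable from polynomially many samples for each fixed $K$ [5]. The exponent must grow at least linearly: location mixtures already need order $\varepsilon^{-(4K-2)}$ samples for Wasserstein accuracy $\varepsilon$ [6], [7].

The closest result to ours is due to Mao and Wu [8]. They show that a uniform mixture of $K$ Mallows models of fixed size needs order $(1-\phi)^{-2\lfloor\log_2K\rfloor-2}$ samples as the noise parameter $\phi$ tends to one. In our problem $1/d$ plays the role of $1-\phi$. Mixtures of subcubes are likewise identified by $O(\log K)$ moments [9], and univariate mixtures with lattice parameters are treated in [10]. Centered Gaussian mixtures have been studied through powers of generic or non-degenerate quadratic forms [11], [12], whereas we need a worst-case statement. For unweighted Laplacian mixtures, we know of no earlier superlogarithmic lower bound or sublinear upper bound on the exponent.

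Several of our tools have precedents. Lemma 1(i) adapts the classical pigeonhole argument for the Prouhet–Tarry–Escott problem [13]. Reducing power sums modulo a prime is an idea used in [14] and [10], and isolating one of $N$ vectors with $\log_2N$ coordinates is standard (cf. [8]). The counting step of Lemma 3 is an analogue, for sets of matrices, of the max-rank inequality of Briët *et al.* [15, Theorem 1.13]. Its digit-by-digit use resembles the staged isolation in [16]. Lemma 6 groups components along subsequences, in the spirit of [6].

*Notations:* We write $[p]=\{1,\dots,p\}$, and $\log$ has base 2. The divergence KL is measured in nats. The Laplacian of a graph $G$ is $L_G$, its pseudo-inverse is $L_G^\dagger$, and $L[W]$ is the principal submatrix of $L$ on $W$. Vectors in $\mathbb R^S$, for $S\subset[p]$, are extended by zero. A constant $C_N$ depends only on $N$ and may change from line to line.

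## III. Preliminaries and Problem Formulation

### A. Unlabelled Smooth Signals

Let $\mathcal G(p,d)$, with $p\ge2$, be the set of connected simple unweighted graphs on $[p]$ with maximum degree at most $d$. A zero-mean smooth signal on $G$ has law $P_G=\mathcal N(0,L_G^\dagger)$. We observe $n$ independent signals from

$$P=\sum_{k=1}^Kg_kP_{G_k},\tag{1}$$

where $G_1,\dots,G_K\in\mathcal G(p,d)$ are distinct and the weights $g_k>0$ sum to one. This is a submodel of the one in [1, Theorem 1]. Our lower bounds therefore also hold when means and edge weights are unknown.

### B. Problem Formulation

Let $n^*(K,d,p)$ be the least $n$ for which some estimator returns the set $\{G_1,\dots,G_K\}$ with probability at least $3/4$, for every mixture (1) with $g_k=1/K$. We want to determine the *degree exponent* $\log n^*/\log d$.

## IV. The Hard Mixtures and the Estimator

*1) Hard Mixtures:* Let $p\ge d\ge4m$ and $m\ge2$. The common graph $G_0$ consists of a clique on $[d]$ and the path $d,d+1,\dots,p$. For a graph $H$ on $[m+4]$, let $G_0-H$ be obtained by deleting the edges of $H$. Node $d$ remains adjacent to all of $[d-1]$, so $G_0-H\in\mathcal G(p,d)$. For a set $\mathcal A$ of such graphs $H$, let $P_{\mathcal A}$ be the uniform mixture of the laws $P_{G_0-H}$.

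For $H$ on $[m]$ and $x\in\mathbb R^m$, define

$$\Lambda_H(\theta,x)=\det(I-\theta L_H)^{1/2}\exp(\theta\,x^\top L_Hx/2).\tag{2}$$

For $D\ge1$, two disjoint nonempty sets $\mathcal A,\mathcal B$ of graphs on $[m]$ are *$(m,D)$-balanced* if the power series

$$\sum_{H\in\mathcal A}\Lambda_H-\sum_{H\in\mathcal B}\Lambda_H$$

is divisible by $\theta^D$. Setting $\theta=0$ shows that $|\mathcal A|=|\mathcal B|$.

*2) Estimator:* For a signed measure $\mu$ on $\mathbb R^p$, let

$$|\mu|_s=\sup\big\{|\mu\{x:v^\top x\le t\}|:\ t\in\mathbb R,\ v\text{ has at most }s\text{ nonzero entries}\big\}.$$

Let $\widehat P_n$ be the empirical law. Given $K$, $g>0$ and $s$, we use the minimum-distance estimator (cf. [17])

$$\widehat P\in\arg\min_Q|Q-\widehat P_n|_s.\tag{3}$$

The minimum is over mixtures of the form (1) with at most $K$ components, each of weight at least $g$.

## V. Theoretical Guarantees

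### A. Notations

For a power series $F$, let $\|F\|_J$ be the largest absolute value of a coefficient of total degree at most $J$. The *order* of $F$ is the least degree of a nonzero term.

For integers $N\ge2$ and $b\ge0$, put $r=b+\lceil8\sqrt{\log N}\rceil$, and let $a$ be the least integer with $2^a>r2^r\log N$. Define

$$\tau(N,b)=4^a=2^{O(b+\sqrt{\log N})}.$$

Let $\tau_0=\tau(N,0)$, and let $b_0$ be the least integer with $2^{b_0}>2\tau_0$. Finally, set

$$R=\tau(N,b_0)+2\tau_0,\qquad J_N=(R^2+1)^4+2\tau_0=2^{O(\sqrt{\log N})}.\tag{4}$$

### B. Key Ingredients

The six lemmas below are proved in Appendix B.

*1) Cancellation:* There are about $2^{m^2/2}$ graphs on $m$ nodes, but their densities involve only $m$ variables. Cancellation to order $D$ imposes roughly $D^m$ conditions, so $D$ can be as large as about $2^{m/2}$.

**Lemma 1 (Balanced Pairs):**
(i) For every even $m\ge6$ there is an $(m,2^{m/2-3})$-balanced pair.
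(ii) For $\ell\ge2$, the even and the odd perfect matchings between $[\ell]$ and $\{\ell+1,\dots,2\ell\}$ form a $(2\ell,\binom\ell2)$-balanced pair.

**Lemma 2 (Divergence):** If $\mathcal A,\mathcal B$ are $(m,D)$-balanced and $p\ge d\ge4m$, then

$$\mathrm{KL}(P_{\mathcal A}\|P_{\mathcal B})\le4\cdot3^m(4m/d)^{2D}.$$

*2) Limits to Cancellation:* The next two lemmas hold for matrices of any size.

**Lemma 3 (Isolation):** Let $(B_k)$ be a nonempty family of at most $N$ symmetric integer matrices, distinct modulo 2. For every $b\ge0$ and every integer vector $z_0$, there are $y\equiv z_0\pmod{2^b}$ and an index $k$ such that $B_ky\not\equiv B_ly\pmod{2^r}$ for all $l\ne k$.

**Lemma 4 (Independence):** Let $(B_k)$ be as in Lemma 3, and let the $f_k$ be real polynomials of degree less than $2^b$. Suppose that

$$\sum_kf_k(z)\,(z^\top B_kz)^h=0\quad\text{identically, for }0\le h<\tau(N,b).\tag{5}$$

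Then every $f_k$ is zero.

*3) Uniformity Over Graphs:* Lemma 4 is an exact statement. It does not immediately give a quantitative one, because the degree of a node may vary among the graphs by an amount that grows with $d$. The next lemma handles this.

**Lemma 5 (Taylor Coefficients):** Let $(L_k)$ be the Laplacians of at most $N$ distinct graphs in $\mathcal G(p,d)$. There is a nonempty $S\subset[p]$, with $|S|\le C_N$, such that for all real $(w_k)$ the function $F(z)=\sum_kw_ke^{-z^\top L_kz/2}$ on $\mathbb R^S$ satisfies

$$\max_k|w_k|\le C_Nd^{\tau_0}\|F\|_{J_N}.$$

*4) From Distributions to Coefficients:* The last ingredient avoids any condition-number assumption.

**Lemma 6 (Projections):** Let $Y_k\sim\mathcal N(0,\Sigma_k)$, $k\in[N]$, be nondegenerate Gaussians in $\mathbb R^\ell$, with $\Sigma_1=I$. For real $(c_k)$, put

$$\epsilon=\sup_{v,t}\Big|\sum_kc_k\Pr(v^\top Y_k\le t)\Big|.$$

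For every $J$ there are real $(w_k)$, with $w_1=c_1$, such that

$$\Big\|\sum_kw_ke^{-y^\top\Sigma_k^{-1}y/2}\Big\|_J\le C_{N,\ell,J}\,\epsilon.$$

### C. Main Results

**Theorem 1 (Lower Bound):** Suppose that either

(i) $K\ge2^{18}$, $m=2\lfloor\sqrt{(\log K)/2}\rfloor$ and $D=2^{m/2-3}$; or

(ii) $K=\ell!/2$ for some $\ell\ge2$, $m=2\ell$ and $D=\binom\ell2$.

Then, for all $p\ge d\ge4m$,

$$n^*(K,d,p)\ge\frac1{8\cdot3^m}\Big(\frac d{4m}\Big)^{2D}.\tag{6}$$

The bound holds even if the truth is one of two known mixtures, all of whose graphs agree except on pairs within a set of $m+4$ nodes.

*Proof:* See Appendix A-A. □

**Theorem 2 (Upper Bound):**
(i) For each $N\ge2$ there is an integer $C_N$ such that any family $(G_k)$ of at most $N$ distinct graphs in $\mathcal G(p,d)$ and any real $(c_k)$ satisfy

$$\max_k|c_k|\le C_Nd^{J_N}\Big|\sum_kc_kP_{G_k}\Big|_{C_Nd}.\tag{7}$$

(ii) Suppose that the mixture (1) has at most $K$ components, each of weight at least $g$, and let $\delta\in(0,1)$. With $s=C_{2K}d$, the estimator (3) returns exactly the true set of graphs with probability at least $1-\delta$, provided that

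$$n\ge C'_K\,g^{-2}d^{\,2J_{2K}+1}\log(p/\delta).\tag{8}$$

*Proof:* See Appendix A-B. □

**Corollary 1:**
(i) There are absolute constants $c,C>0$ such that, for $K\ge2^{18}$, $d\ge d_0(K)$ and $d\le p\le2^d$,

$$2^{c\sqrt{\log K}}\le\frac{\log n^*(K,d,p)}{\log d}\le2^{C\sqrt{\log K}}.$$

(ii) For all large $K$ there is $p=O(\sqrt{\log K})$ such that

$$\log n^*(K,p,p)\ge2^{\sqrt{(\log K)/2}-4}.$$

Hence $n^*$ has no upper bound of the form $\exp((\log Kp)^{O(1)})$.

*Proof:* See Appendix A-C. □

*Remark 1:* If the labels of a uniform mixture are observed, Theorem 2 with $K=1$ can be applied to each cluster. Then $O(Kd^{O(1)}\log(Kp))$ signals suffice, with absolute constants. The growth of the exponent is therefore due entirely to the missing labels.

*Remark 2:* Theorem 2(ii) uses only an upper bound on the number of graphs, so it also recovers that number. Its constants come from Ramsey's theorem and compactness, and we do not make them explicit.

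## VI. Examples

### A. Few Graphs

Case (i) of Theorem 1 overtakes case (ii) only for very large $K$. Case (ii) is explicit, and already exceeds the exponent for permutations at $K=3$.

| $K$ | 3 | 12 | 60 |
|---|---|---|---|
| Lower bound $2D$ on the degree exponent, as $d\to\infty$ | 6 | 12 | 20 |
| Exponent $2\lfloor\log K\rfloor+2$ in [8] | 4 | 8 | 12 |

### B. The Separable Condition of GRACGE

For fixed $K$, the Frobenius error in [1, Corollary 1] is $O(\sqrt{s_0\log p/n})$, where $s_0\le p^2$ is the size of the joint support. Take case (ii) of Theorem 1 with $K=3$ and $d=p\to\infty$. Give every edge weight $1/p$, which only rescales the signals, and let $n=p^5$.

All nonzero Laplacian eigenvalues lie in $[1-2/p,1]$, so Assumptions 2–5 of [1] hold. The complete graph with weights $1/p$ gives an initialization within $O(1/p)$ of both candidate truths.

By Lemma 2, the total variation distance between the two laws of the sample tends to zero. The candidates are at Frobenius distance at least $1/p$ under every relabelling. Every estimator therefore has error at least $1/(2p)$, with probability at least $1/2-o(1)$, under one of them. But $\sqrt{s_0\log p/n}=o(1/p)$.

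Thus no algorithm attains the rate of [1] from Assumptions 2–5 and a good initialization alone. This does not conflict with [1], which also assumes separability.

## VII. Conclusion

For uniform zero-mean mixtures of $K$ connected unweighted graphs, with $K$ fixed and large, $d\to\infty$ and $d\le p\le2^d$, the degree exponent of exact recovery is $\exp(\Theta(\sqrt{\log K}))$. Discreteness of the edges lowers the exponent far below that of general Gaussian mixtures. It does not restore polynomial sample complexity, even when the graphs are nearly identical.

We have not determined the constant multiplying $\sqrt{\log K}$. Efficient estimators, and upper bounds with unknown cluster means, also remain to be studied.

## Appendix A: Proofs of Main Results

### A. Proof of Theorem 1

Take the balanced pair $\mathcal A,\mathcal B$ from Lemma 1. In case (ii), both sets have size $K$.

In case (i), their common size $K'$ is at most $2^{\binom m2}\le K$. Since $m+4>\sqrt{2\log K}+2$, there are at least $2K$ graphs on $[m+4]$. Choose $K-K'$ of them outside $\mathcal A\cup\mathcal B$ and add them to both sets. By joint convexity of KL, the bound of Lemma 2 still holds.

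We now have two uniform mixtures with different sets of $K$ distinct graphs. If an estimator succeeds with probability $3/4$ under both, the two laws of the sample have total variation distance at least $1/2$. Pinsker's inequality then gives $n\,\mathrm{KL}\ge1/2$, and (6) follows. □

### B. Proof of Theorem 2

(i) Relabel so that $|c_1|$ is largest, and write $L_k=L_{G_k}$ and $J=J_N$. Take $S$ from Lemma 5 and set

$$\mathcal V=\operatorname{span}\{L_ke_i:\ i\in S,\ \text{all }k\}\subset\mathbf 1^\perp.$$

This space has dimension at most $N|S|$. Its vectors have at most $|S|(Nd+1)\le C_Nd$ nonzero entries.

Choose a basis matrix $V$ of $\mathcal V$ with $V^\top L_1^\dagger V=I$. If $X\sim P_{G_k}$, then $V^\top X$ has covariance $\Sigma_k=V^\top L_k^\dagger V$. This is positive definite because $G_k$ is connected.

For $z\in\mathbb R^S$, write $L_kz=V\beta$. Then $\Sigma_k\beta=V^\top L_k^\dagger L_kz=V^\top z$, so

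$$(V^\top z)^\top\Sigma_k^{-1}(V^\top z)=z^\top V\beta=z^\top L_kz.\tag{9}$$

Taking $k=1$ and $z=e_i$ gives $\|V^\top e_i\|_2\le\sqrt d$ for $i\in S$.

Apply Lemma 6 to these Gaussians. Its $\epsilon$ is at most $|\sum_kc_kP_{G_k}|_{C_Nd}$. Substituting $y=V^\top z$ and using (9), we obtain $(w_k)$ with $w_1=c_1$ and

$$\Big\|\sum_kw_ke^{-z^\top L_kz/2}\Big\|_J\le C_Nd^{J/2}\epsilon.$$

Lemma 5 gives $|c_1|\le C_Nd^{\tau_0+J/2}\epsilon$. Since $\tau_0\le J/2$, this proves (7).

(ii) We use the following standard fact [17, Chs. 2–4]. Over a class of sets of VC dimension $v$, the largest deviation of $\widehat P_n$ from $P$ is at most $C\sqrt{v/n}+t$, with probability at least $1-e^{-2nt^2}$.

Halfspaces on a fixed set of at most $s$ coordinates have VC dimension at most $s+1$. A union bound over at most $p^s$ coordinate sets gives, with probability at least $1-\delta$,

$$|\widehat P-P|_s\le2|\widehat P_n-P|_s\le C\sqrt{s\log(p/\delta)/n}.$$

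If $\widehat P$ and $P$ have different sets of graphs, some coefficient of $\widehat P-P$ has absolute value at least $g$. Then (7), with $N=2K$, gives $|\widehat P-P|_s\ge g/(C_{2K}d^{J_{2K}})$. For large enough $C'_K$, this is incompatible with (8). □

### C. Proof of Corollary 1

In Theorem 1(i) we have $2D\ge\max\{2,\,2^{\sqrt{(\log K)/2}-3}\}$. Fix $K$ and let $d\to\infty$. By (6), the degree exponent is at least $2D-o(1)$. By (8), with $g=1/K$, $\delta=1/4$ and $\log p\le d$, it is at most $2J_{2K}+2+o(1)$. With (4), this proves (i).

For (ii), take $p=d=8m$ in (6). Then $\log n^*\ge2D-3-m\log3$, which is at least $D$ for large $K$. □

## Appendix B: Proofs of the Lemmas

### A. Proof of Lemma 1

(i) Let $D=2^{m/2-3}$, and write $\Lambda_H=\sum_j\theta^j\Lambda_{H,j}(x)$. We have

$$\det(I-4\theta L_H)\in1+4\theta\,\mathbb Z[\theta],\qquad\sqrt{1+4X}\in\mathbb Z[[X]].$$

Hence $4^jj!\,\Lambda_{H,j}$ is an integer polynomial of degree at most $2j$.

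The eigenvalues of $L_H$ lie in $[0,m]$, and the absolute values of the coefficients of $x^\top L_Hx/2$ sum to at most $m^2$. So each coefficient of $\Lambda_{H,j}$ is bounded by the coefficient of $\theta^j$ in $(1-m\theta)^{-m/2}e^{m^2\theta}$. At $\theta=m^{-2}$ this series is at most $2e<6$, which gives the bound $6m^{2j}$.

Associate with $H$ the vector of all coefficients of $4^jj!\,\Lambda_{H,j}$ for $0\le j<D$. It has at most $D(2D)^m$ integer entries, each of absolute value at most $6(4m^2D)^{D-1}$.

Let $M=2^{\binom m2}$, and sum these vectors over a subset of the $M$ graphs. Each entry of the sum takes at most

$$12M(4m^2D)^{D-1}+1\le M(4m^2D)^D\le2^{Dm^2}$$

values. There are therefore at most $2^{D^2m^2(2D)^m}$ possible sums. Moreover,

$$\log\big(D^2m^2(2D)^m\big)=\frac{m^2}2-m-6+2\log m<\binom m2.$$

So two of the $2^M$ subsets have the same sum. Remove their intersection. The remaining sets have equal size by the entry $j=0$, so both are nonempty, and they are balanced.

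(ii) Let $H_\pi$ match $i$ to $\ell+\pi(i)$. Then

$$\sum_\pi\operatorname{sgn}(\pi)\Lambda_{H_\pi}=(1-2\theta)^{\ell/2}e^{\theta\|x\|^2/2}\det\big(e^{-\theta x_ix_{\ell+j}}\big)_{i,j\le\ell}.$$

Expand the entries in power series and apply the Cauchy–Binet formula. Every term carries a factor $\theta^{h_1+\dots+h_\ell}$ with distinct integers $h_i\ge0$. The exponent is at least $\binom\ell2$. □

### B. Proof of Lemma 2

Let $E$ be the space of vectors supported on $[m]$ with sum zero. On $E$, the matrix $L_{G_0}$ acts as $dI$. For $H$ on $[m]$, the matrix $L_H$ preserves $E$ and vanishes on $E^\perp$. So under $P_{G_0-H}$ the components of the signal in $E$ and $E^\perp$ are independent, and the law of the second does not depend on $H$.

Scale the first component by $\sqrt d$, and add an independent standard Gaussian along $\mathbf 1_m/\sqrt m$. The result has law $\mathcal N(0,(I-L_H/d)^{-1})$, whose density with respect to $\gamma=\mathcal N(0,I_m)$ is $\Lambda_H(1/d,\cdot)$. These operations preserve the divergence between the two mixtures.

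Let $\lambda_i\in[0,m]$ be the eigenvalues of $L_H$. For complex $\theta$ with $|\theta|\le1/(4m)$,

$$\int|\Lambda_H|^2d\gamma=\prod_i\frac{|1-\theta\lambda_i|}{\sqrt{1-2\lambda_i\operatorname{Re}\theta}}\le\Big(\frac{5\sqrt2}4\Big)^m.$$

Let $\Delta$ be the average of $\Lambda_H$ over $\mathcal A$ minus its average over $\mathcal B$. For each $x$, the function $\theta^{-D}\Delta(\theta,x)$ is analytic in $|\theta|<1/m$. Bound its squared modulus by its Poisson integral over $|\theta|=1/(4m)$, and integrate in $x$. This gives

$$\int\Delta(1/d,x)^2d\gamma\le4\Big(\frac{5\sqrt2}4\Big)^m\Big(\frac{4m}d\Big)^{2D}.$$

Also $\Lambda_H(1/d,x)\ge(3/4)^{m/2}$ for all $x$. The lemma follows from $\mathrm{KL}\le\chi^2$ and $(5\sqrt2/4)(2/\sqrt3)<3$. □

### C. Proof of Lemma 3

*Step 1: One digit.* Work over $\mathbb F_2$. Let $B_1,\dots,B_M$ be distinct symmetric matrices, with $M\ge2$, and let $v_1,\dots,v_M$ be vectors. Let $Q$ be the maximum over $y$ of the number of distinct vectors $v_k+B_ky$. With $\lambda=\sqrt{\log M}$, we claim that

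$$\log Q\ge\max\{1,\lambda-3\}\ge\lambda/4.\tag{10}$$

The affine maps are distinct, so $Q\ge2$. For every $y$, at least $M^2/Q$ ordered pairs $(k,l)$ give equal vectors. For uniform $y$, a given pair does so with probability at most $2^{-\operatorname{rank}(B_k-B_l)}$. Hence there is an $l$ for which the matrices $C_k=B_k-B_l$ satisfy

$$\sum_k2^{-\operatorname{rank}C_k}\ge M/Q.\tag{11}$$

Let $M_\rho$ count the $C_k$ of rank $\rho$, and let $Y$ be a uniform matrix with $\rho$ columns. For each such $C_k$, the product $C_kY$ has rank $\rho$ with probability $\prod_{i=1}^\rho(1-2^{-i})>1/4$.

In that event, $C_kY$ determines $C_k$ among symmetric matrices of rank $\rho$. Indeed, symmetry gives $\ker C_k=(\operatorname{col}C_kY)^\perp$, and this kernel is complementary to $\operatorname{col}Y$.

For fixed $Y$, the product $C_kY$ is determined by the values of $v_k+B_ky$ at $y=0$ and at the columns of $Y$. It therefore takes at most $Q^{\rho+1}$ values. Averaging over $Y$ gives $M_\rho\le4Q^{\rho+1}$.

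Let $\kappa=\lceil\log Q\rceil$. Ranks above $\kappa$ contribute at most $M/(2Q)$ to (11). Thus

$$M\le8Q^2\sum_{\rho=0}^\kappa(Q/2)^\rho\le(\kappa+1)2^{\kappa^2+\kappa+3}\le2^{(\kappa+2)^2}.$$

So $\log Q>\kappa-1\ge\lambda-3$, which proves (10).

*Step 2: Successive digits.* At stage $i\ge b$ we keep an integer vector $y_i$ and one full class $\mathcal K_i$ of the partition of indices by $B_ky_i\bmod2^i$. Start with $y_b=z_0$ and any class.

For $k\in\mathcal K_i$, write $B_ky_i=u+2^iv_k$. If $y_{i+1}=y_i+2^iy$, then

$$B_ky_{i+1}=u+2^i(v_k+B_ky),$$

and indices outside $\mathcal K_i$ remain separated from it.

If $|\mathcal K_i|\ge2$, choose $y$ by Step 1 and let $\mathcal K_{i+1}$ be a smallest nonempty subclass. Since $\lambda^2-\lambda/4\le(\lambda-1/8)^2$, the quantity $\sqrt{\log|\mathcal K_i|}$ drops by at least $1/8$. If $|\mathcal K_i|=1$, take $y=0$. By stage $r$ the class is a singleton. □

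### D. Proof of Lemma 4

Write $q_k(z)=z^\top B_kz$ and $\tau=\tau(N,b)=4^a$. Suppose that (5) has a nonzero solution.

*Step 1: Reduction modulo 2.* The system is linear with rational coefficients, so it has a nonzero rational solution. Expand the $f_k$ in the basis $\prod_i\binom{z_i}{\alpha_i}$, and scale so that the coefficients are integers with greatest common divisor 1. Each $f_k$ is then integer-valued. The coefficients are finite differences of values, so some $f_k$ is odd at some integer point $z_0$. Let $\mathcal K=\{k:f_k(z_0)\text{ is odd}\}$.

Put $u=1+T\in\mathbb F_2[[T]]$. Since $u^{2^b}=1+T^{2^b}$, the function $\binom z\alpha\bmod2$ has period $2^b$ whenever $\alpha<2^b$. So $f_k(z)\bmod2$ depends only on $z\bmod2^b$.

By (5), $\sum_kf_k(z)\binom{q_k(z)}h=0$ for all $h<\tau$. Therefore

$$\sum_{k\in\mathcal K}u^{q_k(z)}\equiv0\pmod{T^\tau}\qquad\text{whenever }z\equiv z_0\pmod{2^b}.\tag{12}$$

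*Step 2: Linearization.* Take $y$ from Lemma 3, applied to $\mathcal K$ and $z_0$. For an integer vector $x$, the point $z=y+2^ax$ is allowed in (12), because $a>r\ge b$. We have

$$q_k(z)=q_k(y)+2^{a+1}x^\top B_ky+\tau q_k(x),\qquad u^\tau\equiv1\pmod{T^\tau}.$$

Put $\omega=u^{2^{a+1}}$. Taking linear combinations of (12) over $x$ gives

$$\sum_{k\in\mathcal K}u^{q_k(y)}\,\Pi\big((\omega^{(B_ky)_i})_i\big)\equiv0\pmod{T^\tau}\tag{13}$$

for every multivariate polynomial $\Pi$ over $\mathbb F_2[[T]]$.

*Step 3: A polynomial that violates (13).* Consider the vectors $B_ky\bmod2^r$ that occur an odd number of times for $k\in\mathcal K$. By Lemma 3 there is at least one. While several remain, choose a coordinate on which they differ, and keep those with its rarest occurring value. Each step at least halves their number.

This yields a set $I$ of at most $\log N$ coordinates and integers $\beta_i$ with the following property: an odd number of indices $k\in\mathcal K$ satisfy $(B_ky)_i\equiv\beta_i\pmod{2^r}$ for all $i\in I$. Call these indices *matching*, and take

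$$\Pi(X)=\prod_{i\in I}\prod_{j=1}^{2^r-1}\big(X_i\omega^{j-\beta_i}-1\big).$$

For an integer $e$, the series $\omega^e-1$ has order $2^{a+1+\nu(e)}$, where $\nu$ is the 2-adic valuation and $\nu(0)=\infty$. So the term of each matching index in (13) has order

$$V=|I|\,2^{a+1}\sum_{j=1}^{2^r-1}2^{\nu(j)}=|I|\,r\,2^{r+a}<\tau.$$

At a coordinate that does not match, the exponents $(B_ky)_i-\beta_i+j$ include the zero residue modulo $2^r$ in place of a nonzero residue. This strictly increases the order. The coefficient of $T^V$ in (13) is therefore a sum of an odd number of ones, a contradiction. □

### E. Proof of Lemma 5

Write $J=J_N$. Choose a nonempty set $W$ of at most $N^2$ nodes on which the graphs induce distinct subgraphs.

*Step 1: Merging similar nodes.* The *type* of a node outside $W$ records its neighbours in $W$ in every graph. There are at most $2^{N^3}$ types. Colour each pair of nodes by the set of graphs in which it is an edge.

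Repeated use of Ramsey's theorem and its bipartite version gives $M=M(N)$ with the following property. Any family of at most $2^{N^3}$ disjoint sets, each of size at least $M$, has subsets of size $J$ such that the colour of a pair depends only on the subsets containing its ends.

Call a type *heavy* if it has at least $M$ nodes, and choose such subsets $U_\nu$ for the heavy types $\nu$. Let $S=W\cup\bigcup_\nu U_\nu$.

Define 0/1 matrices $A_k$ and $\Gamma_k$ as follows. The entry $(A_k)_{\nu i}$ records adjacency in graph $k$ between $U_\nu$ and $i\in W$. The entry $(\Gamma_k)_{\nu\nu'}$ records adjacency between distinct nodes of $U_\nu$ and $U_{\nu'}$, including the case $\nu=\nu'$. For $t\in\mathbb R^W$, and one variable $x_\nu$ per heavy type, put

$$\widetilde F(t,x)=\sum_k\Phi_k(t)\,e^{x^\top A_kt+x^\top\Gamma_kx/2},\qquad\Phi_k(t)=w_ke^{-t^\top L_k[W]t/2}.\tag{14}$$

For a quadratic $q$, a mixed derivative of $e^q$ is $e^q$ times a sum over partitions of the differentiations into singletons and pairs. Singletons contribute first derivatives of $q$, and pairs contribute second derivatives.

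Given a multi-index $\alpha$ with $|\alpha|\le J$, differentiate $F$ once in each of $\alpha_\nu$ distinct nodes of $U_\nu$, for every $\nu$, and then set all variables outside $W$ to zero. By the preceding formula, the result is $\partial_x^\alpha\widetilde F(t,0)$. Hence

$$\|\widetilde F\|_J\le\|F\|_J.\tag{15}$$

*Step 2: Separating the matrices $A_k$.* Put $\Psi_A=\sum_{k:A_k=A}\Phi_k$. We claim that, for arbitrary power series $\Phi_k$ in (14),

$$\max_A\|\Psi_A\|_{2\tau_0}\le C_N\|\widetilde F\|_J.\tag{16}$$

Both sides are seminorms on the finite-dimensional space of families $(\Phi_k)$ truncated at degree $J$. For given $N$ there are finitely many choices of $(A_k,\Gamma_k)_k$. It therefore suffices to show that the left side vanishes when $\widetilde F$ has order greater than $J$.

Let $t_0,x_0$ be nonnegative integer vectors, each with coordinate sum at most $R$. The pairs $(x_0^\top A_kt_0,\ x_0^\top\Gamma_kx_0)$ take $\ell\le(R^2+1)^2$ distinct values $(a_i,\gamma_i)$. Thus

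$$\widetilde F(\eta t_0,\xi x_0)=\sum_{i=1}^\ell Z_i(\eta)E_i(\eta,\xi),\qquad E_i=e^{a_i\eta\xi+\gamma_i\xi^2/2},$$

where $Z_i$ is the sum of the corresponding series $\Phi_k(\eta t_0)$.

Write $\partial_\xi^jE_i=P_{ji}E_i$, where $P_{ji}$ is a polynomial of degree at most $j$. The determinant $\Omega=\det(P_{ji})_{0\le j<\ell,\,i\le\ell}$ has degree at most $\binom\ell2$. It is nonzero, because at $\eta=1$ the $E_i$ are linearly independent analytic functions of $\xi$ and so have a nonzero Wronskian.

By Cramer's rule, $\Omega Z_iE_i$ is a combination, with polynomial coefficients, of the derivatives $\partial_\xi^j\widetilde F(\eta t_0,\xi x_0)$ for $j<\ell$. So $Z_i$ has order greater than

$$J-(\ell-1)-\binom\ell2\ge J-\ell^2\ge2\tau_0.$$

Let $\Psi_A^{(j)}$ be the homogeneous part of $\Psi_A$ of degree $j\le2\tau_0$. Taking the coefficient of $\eta^j$ in $\sum_ia_i^hZ_i$ gives

$$\sum_A\Psi_A^{(j)}(t_0)\,(x_0^\top At_0)^h=0.\tag{17}$$

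For $h<\tau(N,b_0)$, the left side has degree at most $R$ in each of $t_0$ and $x_0$. A polynomial of degree at most $R$ is determined by its values at the nonnegative integer points with coordinate sum at most $R$. Hence (17) holds identically.

Apply Lemma 4, with $b=b_0$, to the matrices $\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. It shows that every $\Psi_A^{(j)}$ is zero, which proves (16).

*Step 3: Within one class.* Fix $k_0$, put $A=A_{k_0}$, and consider the indices $k$ with $A_k=A$. A node of $W$ has the same number of neighbours of heavy type in all these graphs. So the matrices $B_k=L_k[W]-L_{k_0}[W]$ have entries bounded by $N^2+2^{N^3}M$. They are distinct modulo 2, by the choice of $W$.

By Lemma 4 with $b=0$, the quantity $\|\sum_{k:A_k=A}w_ke^{-t^\top B_kt/2}\|_{2\tau_0}$ is a norm in these $w_k$. Only finitely many such norms arise for given $N$. Therefore

$$|w_{k_0}|\le C_N\big\|e^{t^\top L_{k_0}[W]t/2}\,\Psi_A\big\|_{2\tau_0}\le C_Nd^{\tau_0}\|\Psi_A\|_{2\tau_0}.$$

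Combining this with (15) and (16) proves the lemma. □

### F. Proof of Lemma 6

*Step 1: A contour estimate.* Suppose that at most $N$ points $\lambda_k\in[0,2]$ and real numbers $a_k$ satisfy $|\sum_ka_k\lambda_k^j|\le\epsilon'$ for $0\le j<N$. Let $\mathcal C$ be a circle in $\{|\zeta|\le2\}$ at distance at least $\eta$ from all the points. For $\psi$ analytic on and inside $\mathcal C$, we claim that

$$\Big|\sum_{\lambda_k\text{ inside }\mathcal C}a_k\psi(\lambda_k)\Big|\le C_{N,\eta}\,\epsilon'\max_{\mathcal C}|\psi|.\tag{18}$$

Put $\Pi(\zeta)=\prod_k(\zeta-\lambda_k)$. Then

$$\sum_k\frac{a_k}{\zeta-\lambda_k}=\frac1{\Pi(\zeta)}\sum_ka_k\frac{\Pi(\zeta)-\Pi(\lambda_k)}{\zeta-\lambda_k}.$$

The quotient $(\Pi(\zeta)-\Pi(\lambda))/(\zeta-\lambda)$ is a polynomial in $\lambda$ of degree less than $N$, with bounded coefficients. The displayed sum is thus at most $C_{N,\eta}\epsilon'$ in modulus on $\mathcal C$, and Cauchy's formula gives (18).

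*Step 2: Near and far components.* If the lemma is false, there is a sequence of instances whose $i$-th member violates it with constant $i$. Pass to a subsequence along which each index $k$ is of one of two kinds:

- *near*: $\Sigma_k\to I$;
- *far*: $\|\Sigma_k-I\|$ is bounded away from zero, and $(\Sigma_k-I)/\|\Sigma_k-I\|$ converges to some $E_k\ne0$.

Index 1 is near. All bounds below hold eventually along the subsequence, with constants independent of $i$.

Choose a closed ball $\mathcal O$, not containing $0$, on which none of the forms $v^\top E_kv$ vanishes. For $v\in\mathcal O$, put

$$\sigma_k=v^\top\Sigma_kv/\|v\|^2,\qquad\lambda_k=\sigma_k/(1+\sigma_k).$$

Uniformly on $\mathcal O$, the near $\lambda_k$ tend to $1/2$ and the far ones stay bounded away from $1/2$.

If $Z$ is a centered Gaussian with variance $\sigma_k$, then

$$\mathbb E\big[Z^{2j}e^{-Z^2/2}\big]=(2j-1)!!\,\sqrt{1-\lambda_k}\;\lambda_k^j.$$

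The function inside the expectation has bounded variation and vanishes at infinity. Integration by parts therefore gives

$$\Big|\sum_kc_k\sqrt{1-\lambda_k}\,\lambda_k^j\Big|\le C\epsilon\qquad(0\le j<N).$$

Apply (18) on a small fixed circle around $1/2$, with $\psi(\zeta)=\zeta^j(1-\zeta)^{-j-1/2}$. For $v\in\mathcal O$ we obtain

$$\Big|\sum_{k\text{ near}}c_k(v^\top\Sigma_kv)^j\Big|\le C\epsilon\qquad(0\le j<N).\tag{19}$$

All norms on polynomials of bounded degree are equivalent, so (19) also holds for all unit vectors $v$.

*Step 3: Fourier inversion.* Write $\xi\in\mathbb R^\ell$ as $\|\xi\|v$ with $v$ a unit vector. Apply (18) to the near points $v^\top\Sigma_kv$, with the circle $|\zeta-1|=1/2$ and $\psi(\zeta)=e^{-\|\xi\|^2\zeta/2}$. This gives

$$\Big|\sum_{k\text{ near}}c_ke^{-\xi^\top\Sigma_k\xi/2}\Big|\le C\epsilon\,e^{-\|\xi\|^2/4}.$$

By Fourier inversion, every derivative of order at most $J$ of

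$$\sum_{k\text{ near}}c_k(\det\Sigma_k)^{-1/2}e^{-y^\top\Sigma_k^{-1}y/2}$$

is at most $C\epsilon$ in absolute value at $y=0$. Take $w_k=c_k(\det\Sigma_k)^{-1/2}$ for near $k$, and $w_k=0$ for far $k$. Then $w_1=c_1$, and the conclusion holds with a constant independent of $i$. This contradicts the choice of the sequence. □
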